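# Safe Lists for Byzantine Resilient Aggregation: A Square-Root Law for Finite-Precision States

Claude

*Autonomous unpublished manuscript*

***Abstract*—An agent that receives $n$ vectors in $\mathbb R^d$, up to $f$ of them Byzantine, can be sure of naming a point in the convex hull of the normal ones only if $f<n/(d+1)$. This article asks how many candidates it must name for larger $f$, so that one of them lies in that hull whichever senders are Byzantine. Such a list is a weak $\epsilon$-net with $\epsilon=1-f/n$. Let $\lambda=\ln(1/\epsilon)$. For vectors with $b$-bit fixed-point coordinates, we prove that $\mathrm{poly}(d,b)\exp(O(\sqrt{\lambda d(b+\log d)}))$ candidates suffice for every $n$. For $\lambda\le d/4$, we prove that $\min\{f,\exp(\Omega(\sqrt{\lambda d}))\}/O(d)$ candidates can be necessary, even for one-bit coordinates. Thus, for a constant Byzantine fraction, $b=O(\log d)$, and large $n$, the optimal size is $\exp(\widetilde\Theta(\sqrt d))$, and means of small random batches attain it. The classical upper bounds are exponential in $d$. For real vectors, the upper bound holds with relative error $\eta$ and $b=O(\log(d/\eta))$. Exact containment for arbitrary real vectors remains open.**

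***Index Terms*—Byzantine attacks, centerpoint, list decoding, resilient aggregation, weak epsilon-nets.**

## I. Introduction

In cooperative learning, agents repeatedly combine their own estimates with those of their neighbors, some of whom may be adversarial. Li, Abbas, Shabbir, and Koutsoukos [1] base their approach on one geometric requirement: the aggregated state should lie in the convex hull of the normal neighbors' states. A centerpoint meets this requirement when fewer than $n/(d+1)$ of the $n$ neighbors are Byzantine. No rule can guarantee it beyond that threshold [2], [3].

The threshold is mild for robot positions but severe for models with many parameters, and faster centerpoint algorithms cannot move it. A learning agent, however, has a loss function with which to compare states. It can therefore use a *list* of candidates, provided that one of them is in the normal hull. We call a list *safe* if this holds for every possible set of Byzantine neighbors.

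Any $f+1$ received states form a safe list, but this list grows with the network. The weak $\epsilon$-net theorem [7] gives a size independent of $n$, which is exponential in $d$ for a constant Byzantine fraction. Matoušek [10] proved a lower bound of order $e^{\sqrt{d/2}}$ for $\epsilon=1/50$.

We show that the square root is the right exponent for finite-precision states, up to a logarithmic factor. Let $L^*$ be the worst-case minimum size of a safe list for states with $b$-bit fixed-point coordinates, and put

$$\lambda=\ln\frac{n}{n-f},\qquad B=b+\ln(2d).$$

For $d\ge2$, $1\le f<n$, and $\lambda\le d/4$, we prove

$$\frac{\min\{f,\;e^{\sqrt{\lambda d}/8}\}}{18(d+1)}\;\le\;L^*\;\le\;\min\left\{f+1,\;128\,d^4B^3\,e^{7\sqrt{\lambda dB}}\right\}.\tag{1}$$

Note that $\lambda=\Theta(f/n)$ when $f\le n/2$.

The square root comes from balancing two costs. A random batch of $m$ neighbors is entirely normal with probability at least $e^{-\lambda m}$. Its sum carries only $O(dB)$ bits, so many other batches have the same sum. After some members are dropped, this forces the batch mean to have depth about $e^{-O(dB/m)}$ among the states.

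The article makes three contributions.

1) We prove the upper bound in (1), for all $f<n$ (Theorem 1). To our knowledge, it is the first bound on weak $\epsilon$-nets that is subexponential in $d$ for constant $\epsilon$ and holds for all point sets with $b=o(d)$. It extends to real states if a small error is allowed (Corollary 1).
2) We show that means of small random batches form a safe list with high probability (Theorem 2). For a constant Byzantine fraction, the exponent matches that of Theorem 1 up to a constant factor.
3) We prove the lower bound in (1) (Theorem 3). For large networks with $f\le n/2$ and $b=O(\log d)$, it follows that $L\ge\mathrm{poly}(d)$ candidates tolerate a Byzantine fraction of order $(\log L)^2/d$, up to a factor $O(\log d)$ (Corollary 2).

Section II reviews earlier work, and Section III defines safe lists. Section IV gives a sufficient condition for safety, and Section V constructs lists that satisfy it. Section VI proves the lower bound. Section VII states what remains open.

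## II. Related Work

*Safe Regions and Centerpoints:* Convex-hull safety in Byzantine vector consensus goes back to [2], [3], and centerpoint aggregation is applied to learning in [1]. A centerpoint can be found in expected time $O(n^{d-1}+n\log n)$ in fixed dimension [4]. A recent preprint gives a randomized polynomial-time algorithm in arbitrary dimension [5]. These results concern lists of size one.

*Weak $\epsilon$-Nets:* Weak nets originate in [6]. Alon, Bárány, Füredi, and Kleitman [7] proved that $c_d\epsilon^{-(d+1)}$ points suffice. Rubin [8] improved the exponent for fixed $d$, and Moran and Yehudayoff [9] treated abstract convexity spaces. These bounds hold for all real inputs, but are at least exponential in $d$ for constant $\epsilon$. Besides [10], lower bounds are studied in [11], [12], and nets with very few points in [13]. Adiprasito, Bárány, Mustafa, and Terpai [14] allow an error of $\eta$ times the diameter and obtain a dimension-free size that is exponential in $1/\eta^2$. In Corollary 1, the exponent depends on $\eta$ only through $\sqrt{\log(d/\eta)}$.

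*Lists and Batches in Robust Learning:* List-decodable learning [15] seeks a candidate near the normal mean under moment assumptions. Here, we require membership in the hull and make no distributional assumption. Averaging random batches is an established preprocessing step for robust aggregation [16].

*Techniques:* Lemma 2 applies the density-restoring partition of Göös, Pitassi, and Watson [17] to batches with equal sums. The spread approximations of Kupavskii and Zakharov [18] rest on the same idea. Lemma 1 is the usual $\epsilon$-net argument [6], and asking for deep net points resembles the center nets of Har-Peled and Jones [19]. The lower bound adapts the standard set-disjointness example, which Lovett [20] uses for sparse low-rank matrices.

## III. Problem Formulation

We write $[n]=\{1,\ldots,n\}$. Distances and diameters are Euclidean. Throughout, $d\ge2$ and $1\le f<n$, and

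$$\epsilon=\frac{n-f}{n}=e^{-\lambda}.$$

### A. Aggregation With Byzantine Neighbors

Fix one normal agent and one aggregation step. The agent holds states $x_1,\ldots,x_n\in\mathbb R^d$ from its neighborhood, with repetitions allowed. At most $f$ senders are Byzantine.

A set $G\subseteq[n]$ is *admissible* if $|G|\ge n-f$, so that it could be the set of normal senders. We write $\mathrm{Conv}(G)$ and $\mathrm{diam}(G)$ for the convex hull and the diameter of $\{x_l:l\in G\}$. For a half-space $H$, let

$$G[H]=\{l\in G:x_l\in H\}.$$

*Assumption 1:* (Finite precision) For an integer $b\ge1$, all states belong to $Q=\{0,1,\ldots,2^b-1\}^d$.

By affine invariance, this covers any common fixed-point format. A message outside the format can be replaced by zero. Candidates need not belong to $Q$.

### B. Safe Lists

*Definition 1:* (Safe list) A finite set $\mathcal Y\subset\mathbb R^d$ is safe if $\mathcal Y\cap\mathrm{Conv}(G)\ne\emptyset$ for every admissible $G$.

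A one-point list is safe exactly when its point belongs to the safe region of [1]. As with that region, the guarantee covers all admissible sets simultaneously. For example, at most $f$ randomly chosen states need not form a safe list, since some admissible set excludes them all.

We denote by $L^*=L^*(n,f,d,b)$ the least integer such that every input satisfying Assumption 1 has a safe list of at most that size. The next observation relates safety to learning.

*Proposition 1:* A finite nonempty set $\mathcal Y$ is safe if and only if

$$\min_{y\in\mathcal Y}F(y)\le\max_{l\in G}F(x_l)$$

for every admissible $G$ and every convex function $F:\mathbb R^d\to\mathbb R$.

*Proof:* If $y\in\mathrm{Conv}(G)$, Jensen's inequality gives $F(y)\le\max_{l\in G}F(x_l)$. For the converse, take $F$ to be the distance to $\mathrm{Conv}(G)$. □

## IV. A Sufficient Condition for Safety

The number of admissible sets grows with $n$, so a direct union bound over them cannot give a size independent of $n$. We avoid this by looking for candidates that are deep in the normal hull.

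*Definition 2:* (Core) For $0<\alpha\le1$, the set $\mathrm{Core}_\alpha(G)$ consists of the points $y$ such that $|G[H]|\ge\alpha n$ for every closed half-space $H$ containing $y$.

*Sufficient Condition.* There are $\alpha,\rho\in(0,1]$ and a random point $Y$, whose distribution does not depend on $G$, such that

$$\Pr\left[Y\in\mathrm{Core}_\alpha(G)\right]\ge\rho\quad\text{for every admissible }G.\tag{2}$$

The following lemma, proved in the Appendix, encloses each core in a polytope with few vertices.

*Lemma 1:* Under Assumption 1, for every admissible $G$, there is a nonempty set $W\subseteq\{x_l:l\in G\}$ of at most $\lceil2bd^2/\alpha\rceil$ points whose convex hull contains $\mathrm{Core}_\alpha(G)$.

*Proposition 2:* Suppose that Assumption 1 and (2) hold, and let $0<\beta<1$. If

$$L\ge\frac{3b^2d^3+\ln(1/\beta)}{\alpha\rho},\tag{3}$$

then $L$ independent copies of $Y$ form a safe list with probability at least $1-\beta$. In particular, a safe list of size at most $4b^2d^3/(\alpha\rho)$ exists.

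*Proof:* Put $M=\lceil2bd^2/\alpha\rceil\le3bd^2/\alpha$. For each admissible $G$, fix a set $W(G)$ from Lemma 1. Its convex hull lies in $\mathrm{Conv}(G)$ and contains $Y$ with probability at least $\rho$. All $L$ copies therefore miss that hull with probability at most $e^{-\rho L}$.

There are at most $|Q|^M\le\exp(3b^2d^3/\alpha)$ distinct sets $W(G)$. Since $\alpha\le1$, the union bound and (3) give failure probability at most $\beta$. The last claim follows by taking $\beta=1/2$ and using $b^2d^3\ge8$. □

## V. Resilient List Aggregation

We now construct random points that satisfy (2). A *batch* is an ordered tuple $u=(u_1,\ldots,u_m)$ of indices, with repetitions allowed. Its *sum* is $x_{u_1}+\cdots+x_{u_m}$.

### A. Batches With a Common Mean

Under Assumption 1, the number of possible sums is at most $\Sigma=(m2^b)^d$. We will use batch sizes of the form

$$m=\left\lceil\sqrt{dB/\mu}\right\rceil,\qquad\mu\ge\frac1{d+1}.\tag{4}$$

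Every such $m$ satisfies

$$m\le2d\sqrt B\qquad\text{and}\qquad2\Sigma<e^{2dB}.\tag{5}$$

Indeed, $d\ge2$ and $B>2$ give $m\le\sqrt{3/2}\,d\sqrt B+1\le2d\sqrt B$. Hence $\ln(m2^b)\le B+\frac12\ln B\le\frac54B$. The second inequality follows because $\ln2<\frac34dB$.

The next lemma divides almost all batches into pieces. Within a piece, the batches have a common mean on certain positions, and no sender occurs too often in those positions.

*Lemma 2:* Suppose that Assumption 1 holds. Let $J\subseteq[n]$ be nonempty, let $0<\sigma\le1$, and let $A>0$ satisfy $A^m>\Sigma/\sigma$. Then $J^m$ can be partitioned into nonempty *pieces* and a remainder of fewer than $\sigma|J|^m$ batches. Each piece $\mathcal P$ has a nonempty set $I\subseteq[m]$ and a point $y_{\mathcal P}$ with the following properties.

1) Every $u\in\mathcal P$ satisfies $\frac1{|I|}\sum_{j\in I}x_{u_j}=y_{\mathcal P}$.
2) For all $j\in I$ and $l\in J$, at most a fraction $A/|J|$ of the batches in $\mathcal P$ have $u_j=l$.

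*Proof:* We remove pieces one at a time. Suppose that at least $\sigma|J|^m$ batches remain. By the pigeonhole principle, a family $\mathcal C$ of at least $\sigma|J|^m/\Sigma$ remaining batches has a common sum $s$.

For $T\subseteq[m]$ and $\tau\in J^T$, let $\mathcal C_\tau$ consist of the batches in $\mathcal C$ that agree with $\tau$ on $T$. Choose $(T,\tau)$ to maximize

$$\Phi(T,\tau)=|\mathcal C_\tau|\left(\frac{|J|}{A}\right)^{|T|}.$$

The choice $T=\emptyset$ has value at least $\sigma|J|^m/\Sigma$. Every choice with $T=[m]$ has value at most $(|J|/A)^m$, which is smaller. The maximizer therefore has $T\ne[m]$ and $\mathcal C_\tau\ne\emptyset$. Set

$$\mathcal P=\mathcal C_\tau,\qquad I=[m]\setminus T,\qquad y_{\mathcal P}=\frac1{|I|}\Big(s-\sum_{j\in T}x_{\tau_j}\Big).$$

Property 1 holds because every batch in $\mathcal P$ has sum $s$ and agrees with $\tau$. If Property 2 failed for some $j$ and $l$, extending $\tau$ by $\tau_j=l$ would increase $\Phi$. Remove $\mathcal P$ and repeat until fewer than $\sigma|J|^m$ batches remain. □

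*Lemma 3:* Let $\mathcal P$ be a piece from Lemma 2, and let $G\subseteq J$. Suppose that at least a fraction $\kappa$ of the batches in $\mathcal P$ belong to $G^m$. Then every closed half-space $H$ containing $y_{\mathcal P}$ satisfies

$$|G[H]|\ge\frac{\kappa|J|}{mA}.$$

*Proof:* The complement of $H$ is convex and does not contain $y_{\mathcal P}$. By Property 1, each $u\in\mathcal P\cap G^m$ therefore has a position $j\in I$ with $u_j\in G[H]$. By Property 2, the fraction of batches in $\mathcal P$ with such a position is at most $m|G[H]|A/|J|$. This quantity must be at least $\kappa$. □

### B. Existence of Short Safe Lists

*Theorem 1:* Under Assumption 1, there is a safe list of size at most

$$128\,d^4B^3\exp\left(7\sqrt{\lambda dB}\right).\tag{6}$$

*Proof:* Suppose first that $\lambda<1/(d+1)$. Then $f/n\le\lambda<1/(d+1)$. By the centerpoint theorem [21], there is a point such that every closed half-space containing it contains at least $n/(d+1)>f$ of the states. No hyperplane strictly separates this point from an admissible hull, so it forms a safe list by itself.

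If $\lambda>dB$, the whole grid is a safe list of size $2^{bd}\le e^{\sqrt{\lambda dB}}$. We may therefore assume that $1/(d+1)\le\lambda\le dB$.

Choose $m$ by (4) with $\mu=\lambda$, and apply Lemma 2 with

$$J=[n],\qquad\sigma=\frac{\epsilon^m}2,\qquad A=\frac{e^{2dB/m}}\epsilon.$$

The hypothesis $A^m>\Sigma/\sigma$ follows from (5). Draw $u$ uniformly from $[n]^m$. Let $Y=y_{\mathcal P}$ if $u$ belongs to a piece $\mathcal P$, and let $Y=x_1$ otherwise. Neither the partition nor $Y$ depends on which senders are normal.

Now fix an admissible $G$. Call a piece *good* if at least a fraction $\epsilon^m/4$ of its batches belong to $G^m$. The set $G^m$ has at least $\epsilon^mn^m$ batches. At most $\epsilon^mn^m/2$ of them are in the remainder, and at most $\epsilon^mn^m/4$ are in pieces that are not good. Thus, $u$ belongs to a good piece with probability at least $\epsilon^m/4$.

By Lemma 3, condition (2) holds with

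$$\rho=\frac{\epsilon^m}4,\qquad\alpha=\frac{\epsilon^m}{4mA}.$$

Our choice of $m$ gives

$$\frac1{\alpha\rho}=16m\exp\left((2m+1)\lambda+\frac{2dB}m\right)\le16m\exp\left(4\sqrt{\lambda dB}+3\lambda\right).$$

Finally, $\lambda\le\sqrt{\lambda dB}$, $m\le2d\sqrt B$, and $b\le B$. Proposition 2 now yields (6). □

*Remark 1:* The point $Y$ takes finitely many rational values, and safety can be tested by finitely many linear programs. Exhaustive search therefore turns Theorem 1 into a deterministic rule. We do not claim that this rule is efficient.

### C. Aggregation by Random Batch Means

The agent can avoid computing the partition at the price of replacing $\lambda$ by $\lambda'=\lambda+\ln2$. Choose $m$ by (4) with $\mu=\lambda'$. To produce one candidate, draw $r$ uniformly from $[m]$, draw $r$ indices independently and uniformly from $[n]$, and return the mean of their states. This takes $O(md)$ arithmetic operations.

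*Theorem 2:* Suppose that Assumption 1 holds, and let $0<\beta<1$. If

$$L\ge4d^2B\left(3b^2d^3+\ln\frac1\beta\right)\exp\left(3\sqrt{\lambda'dB}+2\lambda'\right),$$

then $L$ independent candidates, drawn after the states are received, form a safe list with probability at least $1-\beta$.

*Proof:* Fix an admissible $G$. For the analysis only, apply Lemma 2 with $J=G$, $\sigma=1/2$, and $A=e^{2dB/m}$, as (5) permits. By Lemma 3 with $\kappa=1$, every point $y_{\mathcal P}$ lies in $\mathrm{Core}_\alpha(G)$, where $\alpha=\epsilon/(mA)$.

Hence, with probability at least $1/2$, a uniform batch in $G^m$ has a nonempty set of positions whose mean lies in this core. There are fewer than $2^m$ such sets of positions. So one fixed set, of some size $r_0\le m$, succeeds with probability at least $2^{-m-1}$.

The rule selects $r=r_0$ with probability $1/m$. It then draws all its indices from $G$ with probability at least $\epsilon^m$. Conditioned on these events, the indices are independent and uniform in $G$. Thus, (2) holds with $\rho=\epsilon^m/(m2^{m+1})$, and

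$$\frac1{\alpha\rho}=m^2\exp\left((m+1)\lambda'+\frac{2dB}m\right)\le4d^2B\exp\left(3\sqrt{\lambda'dB}+2\lambda'\right).$$

The claim follows from Proposition 2. □

### D. Real-Valued States

Rounding extends Theorem 1 to arbitrary states, with an error. When $f\le n/3$, the error can be measured against the normal states alone, so distant Byzantine messages cannot inflate it.

*Corollary 1:* Let $x_1,\ldots,x_n\in\mathbb R^d$ be arbitrary, and let $0<\eta\le1$. Put $b=\lceil\log_2(1+\sqrt d/\eta)\rceil$ and $B=b+\ln(2d)$.

1) There is a list of size at most (6) that has a point within distance $\eta\,\mathrm{diam}([n])$ of every admissible hull.
2) If $f\le n/3$, there is a list of size at most $128d^4B^3\exp(13\sqrt{dBf/n})$ that has a point within distance $\eta\,\mathrm{diam}(G)$ of $\mathrm{Conv}(G)$ for every admissible $G$.

*Proof:* Consider states in a ball of radius $R>0$. Round them to a regular grid with $2^b$ points per axis on the enclosing cube. Each state moves by at most $R\sqrt d/(2^b-1)\le\eta R$, and so does each convex combination. Taking $R=\mathrm{diam}([n])$ and applying Theorem 1 proves the first claim. The case $R=0$ is immediate.

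For the second claim, take a smallest ball that is centered at a received state and contains at least $n-f$ states. Its radius satisfies $R\le\mathrm{diam}(G)$ for every admissible $G$.

Let $J$ index the states in this ball. Then $|J|\ge n-f>f$ and $|J\setminus G|\le f$. If $R=0$, the center is safe by itself. Otherwise, round the states in $J$ and apply Theorem 1 to them, with the same $f$. The parameter $\lambda$ is replaced by

$$\ln\frac{|J|}{|J|-f}\le\frac f{n-2f}\le\frac{3f}n.$$

Since $7\sqrt3<13$, the claim follows. □

## VI. Optimality

The lower bound uses binary states. It also applies to lists that are only approximately safe.

*Theorem 3:* Suppose that $\lambda\le d/4$. There are states $x_1,\ldots,x_n\in\{0,1\}^d$ with the following property. Every list $\mathcal Y$ that has a point within distance $1/(3d)$ of each admissible hull satisfies

$$|\mathcal Y|\ge\frac{\min\{f,\;e^{\sqrt{\lambda d}/8}\}}{18(d+1)}.\tag{7}$$

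*Proof:* If $\lambda d<9$, the right side is less than one. Assume that $\lambda d\ge9$. Then $f/n\ge\lambda/(1+\lambda)\ge1/(d+1)$. Put

$$w=\left\lceil2\sqrt{d/\lambda}\right\rceil,\qquad\gamma=\left\lfloor\sqrt{\lambda d}/3\right\rfloor,\qquad h=(1-1/w)^\gamma.$$

We have $4\le w\le3\sqrt{d/\lambda}$, $\gamma\ge1$, $\gamma w\le d$, and $\gamma/w\le\lambda/6$. Consequently,

$$h\ge(3/4)^\gamma\qquad\text{and}\qquad h\ge e^{-2\gamma/w}\ge\sqrt\epsilon.\tag{8}$$

*The states.* A *box* is a product $U_1\times\cdots\times U_\gamma$ of subsets of $[w]$. Call it *small* if it contains at most a fraction $2^{-\gamma}$ of $[w]^\gamma$, and *large* otherwise.

Draw words $a^1,\ldots,a^n$ independently and uniformly from $[w]^\gamma$, and put $t=2n2^{-\gamma}+d$. The number $Z$ of these words in a fixed small box satisfies

$$\Pr[Z>t]\le2^{-t}\,\mathbb E[2^Z]\le2^{-t}e^{n2^{-\gamma}}<2^{-d}.$$

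There are at most $2^d$ boxes. We can therefore fix the words so that every small box contains at most $t$ of them, counted with multiplicity.

Index $\gamma w$ of the coordinates by pairs $(j,c)\in[\gamma]\times[w]$. Let $x_l$ have ones in the coordinates $(j,a^l_j)$, $j\in[\gamma]$, and zeros elsewhere.

*An admissible set.* Let $\mathcal Y$ be a list whose size $L$ satisfies

$$L\left(d+3n(2/3)^\gamma\right)\le f/2.\tag{9}$$

Associate with each $y\in\mathcal Y$ the box $U(y)$ with factors

$$U_j(y)=\{c\in[w]:y_{(j,c)}>1/(3d)\}.$$

Let $V$ consist of the indices $l$ such that $a^l$ lies in none of the small boxes $U(y)$. Then $|V|\ge n-Lt$. Draw $z$ uniformly from $[w]^\gamma$, and set

$$G=\{l\in V:a^l_j\ne z_j\text{ for all }j\in[\gamma]\}.$$

We have $\mathbb E|G|=h|V|$.

Let $\mathcal E$ be the event that, for every large box $U(y)$, some $j$ satisfies $z_j\in U_j(y)$. For one large box, write $q_j=|U_j(y)|/w$. Since $\prod_jq_j>2^{-\gamma}$ and $q_j(1-q_j)\le1/4$, we have $\prod_j(1-q_j)<2^{-\gamma}$. Thus, $\mathcal E$ fails with probability at most $L2^{-\gamma}$. By (8) and (9),

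$$\begin{aligned}
\mathbb E\left[|G|\,\mathbf 1_{\mathcal E}\right]&\ge h(n-Lt)-nL2^{-\gamma}\\
&\ge h\left(n-L\left(d+3n(2/3)^\gamma\right)\right)\\
&\ge\sqrt\epsilon\cdot\frac{1+\epsilon}2\,n\;\ge\;\epsilon n.
\end{aligned}$$

Hence, for some $z$, the event $\mathcal E$ holds and $G$ is admissible. Fix this $z$.

*Every candidate is far from the hull.* Let $y\in\mathcal Y$ and $p\in\mathrm{Conv}(G)$. If $U(y)$ is large, then $y_{(j,z_j)}>1/(3d)$ for some $j$, while $p_{(j,z_j)}=0$.

If $U(y)$ is small, each $x_l$ with $l\in G$ has a one in some coordinate $(j,c)$ with $c\notin U_j(y)$. The entries of $p$ in all such coordinates therefore sum to at least one, so one of them is at least $1/d$. The corresponding entry of $y$ is at most $1/(3d)$. In both cases, $\|y-p\|>1/(3d)$.

A list as in the theorem must therefore violate (9). Since $(2/3)^\gamma\le\frac32e^{-\sqrt{\lambda d}/8}$, we obtain

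$$L>\frac f{2d+9ne^{-\sqrt{\lambda d}/8}}\ge\min\left\{\frac f{4d},\;\frac f{18n}e^{\sqrt{\lambda d}/8}\right\}.$$

Together with $f/n\ge1/(d+1)$, this gives (7). □

Theorems 1 and 3, together with the list of any $f+1$ states, prove (1). Binary states have diameter at most $\sqrt d$, so (7) also applies to both parts of Corollary 1 when $\eta\le d^{-3/2}/3$. The bounds can be restated as the tolerance that a given list size provides.

*Corollary 2:* Let $L\ge(128d^4B^3)^2$.

1) If $\lambda\le(\ln L)^2/(196dB)$, then $L^*\le L$.
2) If $L^*\le L$, $f>L^2$, and $\lambda\le d/4$, then $\lambda\le256(\ln L)^2/d$.

*Proof:* In the first case, the prefactor and the exponential in (6) are each at most $\sqrt L$. In the second case, Theorem 3 gives

$$\min\{f,e^{\sqrt{\lambda d}/8}\}\le18(d+1)L\le L^2.$$

Since $f>L^2$, it follows that $\sqrt{\lambda d}\le16\ln L$. □

## VII. Conclusion

For fixed-point states with $O(\log d)$ bits per coordinate, $\lambda\le d/4$, and large neighborhoods, convex-hull safety requires a list whose logarithmic size is of order $\sqrt{\lambda d}$. This holds up to a factor $O(\sqrt{\log d})$ and an additive term $O(\log d)$. Any constant Byzantine fraction below one can thus be handled with subexponentially many random batch means. When $f\le e^{\sqrt{\lambda d}/8}$, listing $f+1$ received states is already optimal within a factor $O(d)$.

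These results concern a single aggregation step, and we make no claim about convergence rates under noisy gradients or losses. Two questions remain open. The first is whether Theorem 1 can be attained in time polynomial in the list size when $f/n$ tends to zero. The second is whether exact safe lists of subexponential size exist for arbitrary real states. Our proof needs many batches with equal sums, and generic real inputs do not provide them.

## Appendix A: Proof of Lemma 1

*Proof:* Closed half-spaces in $\mathbb R^d$ have VC dimension $d+1$. By the Sauer–Shelah lemma, they cut at most $(q+1)^{d+1}$ distinct subsets from any set of $q$ points [21]. For $q=|Q|=2^{bd}$, the logarithm of this number is at most

$$(d+1)(bd+1)\ln2<2bd^2.$$

Draw $M=\lceil2bd^2/\alpha\rceil$ indices independently and uniformly from $G$, and let $W$ be the set of their states. A closed half-space with $|G[H]|\ge\alpha n$ misses $W$ with probability at most

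$$(1-\alpha)^M\le e^{-2bd^2}.$$

Both this event and $G[H]$ depend only on $H\cap Q$. By the union bound, some choice of $W$ meets every such half-space.

If $y$ is outside the convex hull of this $W$, some closed half-space $H$ contains $y$ and misses $W$. Then $|G[H]|<\alpha n$, so $y\notin\mathrm{Core}_\alpha(G)$. □
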